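# Structured, Sparse Aggregation from Few Draws

Claude

*Autonomous unpublished manuscript*

**Abstract**

Exponentially weighted averages of least squares fits satisfy oracle inequalities with leading constant one. They are not sparse, and in practice they are replaced by an average of finitely many sampled fits. We determine how many independent draws are needed to keep the inequality. We work in Gaussian regression with fixed design and known variance, and use the priors of Percival (2011) without truncation at the rank of the design or extra mass on the full model. At the usual temperature, two draws suffice for every design and every subadditive structural penalty. For the plain sparsity prior, a single draw loses an amount linear in the number of covariates, even in an orthonormal design, and so does thresholding the inclusion probabilities at any fixed level. For possibly overlapping groups of size at most $d$, we show that $2\sqrt d$ draws suffice, and we construct a design on which the order $\sqrt d$ is necessary. Both group bounds extend to a trade-off between the number of draws and the temperature.

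## 1 Introduction

A sparse regression model explains a response $y\in\mathbb R^n$ using a few of the $M$ columns of a design matrix $X$. A structured, sparse model also asks that these columns form clusters, respect a hierarchy, or enter in groups. One way to pursue both aims is to fit least squares on every subset $S$ of the covariates and average the fits. The weights reward a good fit and a small prior cost $c(S)$.

Building on Leung and Barron (2006), Rigollet and Tsybakov (2011) developed this method for sparsity. Percival (2011) extended it to general structural penalties and overlapping groups. For every design and every mean $\mu=\mathbb Ey$, the resulting fit $\hat f$ satisfies

$$
\mathbb E\|\hat f-\mu\|^2\le\min_B\Big\{\|\mu-P_B\mu\|^2+C\sigma^2\big(c(B)+|B|+1\big)\Big\}.\tag{1}
$$

Here $P_B$ projects onto the span of the covariates in $B$, $\sigma^2$ is the noise variance, and $C$ is a numerical constant. The inequality is called *sharp* because the approximation error has coefficient one.

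The estimator in (1) generally uses every covariate. Percival (2011, Appendix A) observes that the computed estimate is sparse only because a Markov chain visits few models. He also suggests running the chain for a long time and thresholding the inclusion frequencies. His theory covers neither of these sparse estimates.

To see the difficulty, consider the average of $T$ independent draws from the weights. Its risk is the risk of the exact aggregate plus $V/T$, where $V$ is the expected variance of one draw. We will meet an orthonormal design in which $V$ is of order $\sigma^2M$, while the remainder for $B=\emptyset$ is of order $\sigma^2$. Making the Monte Carlo error as small as that remainder takes order $M$ draws.

In this paper, we show that far fewer draws are needed to keep (1). When the cost is subadditive, a large variance forces the exact aggregate to beat its oracle bound, and this gain pays for the Monte Carlo error. At the usual temperature $4\sigma^2$, two draws suffice for each structural penalty proposed by Percival, and $2\sqrt d$ draws suffice for groups of size at most $d$. We then show that this is as far as the guarantee extends. For the plain sparsity prior, one draw fails and thresholding fails. For groups, order $\sqrt d$ draws are necessary in the worst case.

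Earlier work justifies the Markov chain approximation by letting the length of the chain tend to infinity (Rigollet and Tsybakov 2011, 2012). The sharp bounds of Leung and Barron (2006) and Dalalyan and Salmon (2012) concern the exact aggregate at temperatures of at least $4\sigma^2$. Strictly above this value, the Leung–Barron risk identity has a spare variance term that absorbs sampling error. Our results concern the range where that term is absent or too small. Other procedures aggregate a fixed dictionary optimally using only two of its elements (Audibert 2007; Gaïffas and Lecué 2011; Dai, Rigollet and Zhang 2012), whereas selecting one element is suboptimal (Rigollet and Tsybakov 2012, Theorem 2.1). Those procedures choose their two elements by optimization rather than by sampling from the exponential weights.

Section 2 reviews the aggregate and defines its sampled version. Section 3 describes the priors. Section 4 states the upper and lower bounds, and Section 5 concludes. Appendix A proves a general form of the upper bounds, and Appendix B gives the constructions.

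## 2 Sparsity Pattern Aggregation

### 2.1 Settings and the Exact Aggregate

We observe $y=\mu+\sigma\xi$, where $\xi\sim N(0,I_n)$ and $\sigma$ is known. The mean $\mu\in\mathbb R^n$ and the $n\times M$ design $X$ are arbitrary. A sparsity pattern is a subset $S$ of $\{1,\dots,M\}$. Let $\hat\beta_S$ be a least squares solution supported in $S$, so that $X\hat\beta_S=P_Sy$. Loss is the squared Euclidean distance to $\mu$. Dividing by $n$ gives the normalization of Rigollet and Tsybakov.

Let $\mathcal F$ be a family of patterns, with prior proportional to $e^{-c(S)}$. At temperature $\tau\sigma^2$, the weights are the probability distribution

$$
w_S\propto\exp\left(-\frac{\|y-P_Sy\|^2+2\sigma^2|S|}{\tau\sigma^2}-c(S)\right),\qquad S\in\mathcal F.\tag{2}
$$

The exact aggregate is $\hat f_\infty=\sum_Sw_SP_Sy$. Rigollet and Tsybakov (2011) and Percival (2011) take $\tau=4$.

### 2.2 Computation by Sampling

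Given $y$, draw $S_1,\dots,S_T$ independently from $w$, and set

$$
\hat\beta_T=\frac1T\sum_{t=1}^T\hat\beta_{S_t},\qquad \hat f_T=X\hat\beta_T,\qquad \mathcal R_T=\mathbb E\|\hat f_T-\mu\|^2 .
$$

The expectation covers both the noise and the draws. We write $T=\infty$ for the exact aggregate. The temperature and the number of draws act together through

$$
\kappa=\frac4\tau+\frac1T-1.\tag{3}
$$

At the usual temperature, $\kappa=1/T$. When $\kappa\le0$, the argument of Leung and Barron gives a sharp inequality for any prior. We ask how large a positive $\kappa$ can be.

## 3 Structured Priors

Our upper bounds use one structural property.

**Assumption 1.** *The family $\mathcal F$ contains $\emptyset$ and is closed under unions. The cost is nonnegative, $c(\emptyset)=0$, and $c(A\cup B)\le c(A)+c(B)$ for all $A,B\in\mathcal F$.*

Both of Percival's priors are built from the function $\phi_N(x)=x\log(2eN/x)$, with $\phi_N(0)=0$. On $[0,2N]$ this function increases, while $\phi_N(x)/x$ decreases. Hence $\phi_N(z)\le\phi_N(x)+\phi_N(x')$ whenever $x,x',z\in[0,2N]$ and $z\le x+x'$. We also have

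$$
\binom Nk e^{-\phi_N(k)}\le2^{-k},\qquad 0\le k\le N.\tag{4}
$$

As in Percival's implementation, we place no extra mass on the full model. That implementation also discards patterns whose size exceeds the rank of $X$. We keep these patterns, for a reason given in Proposition 7. The two conventions agree when $X$ has full column rank.

### 3.1 The Penalized Prior

Let $\rho$ be a set function with values in $[0,M]$ and $\rho(\emptyset)=0$. The *penalized prior* has cost

$$
c(S)=\phi_M\big(|S|+\rho(S)\big)
$$

on all subsets. The case $\rho=0$ is the *plain sparsity prior*.

Assumption 1 holds whenever $\rho$ is subadditive. This covers all four penalties proposed by Percival. Covariate weights are additive. The ancestors of $A\cup B$ are the ancestors of $A$ together with those of $B$. An edge leaving $A\cup B$ leaves $A$ or leaves $B$. Finally, every cluster of $A\cup B$ contains a cluster of $A$ or of $B$.

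### 3.2 The Grouped Prior

Let $\mathcal G$ be a collection of groups of covariates, which may overlap. Let $\mathcal F$ consist of all unions of groups, and let $g(S)$ be the least number of groups whose union is $S$. The *grouped prior* has cost

$$
c(S)=\phi_{|\mathcal G|}\big(g(S)\big).
$$

Since $g$ is subadditive, Assumption 1 always holds.

## 4 Theoretical Properties

### 4.1 Structurally Penalized Sparsity

**Proposition 1.** *Use the penalized prior with a subadditive $\rho$. Suppose that $2\le T\le\infty$ and $\kappa\le1/2$. Then, for every $X$ and $\mu$,*

$$
\mathcal R_T\le\min_{B\in\mathcal F}\Big\{\|\mu-P_B\mu\|^2+\tau\sigma^2\Big(\tfrac32c(B)+2|B|+\log3\Big)\Big\}.\tag{5}
$$

*In particular, (5) holds for $\tau=4$ and $T=2$.*

At $B=\emptyset$, inequality (1) says that the risk is at most $\|\mu\|^2+C\sigma^2$. The next result shows that the other two routes to a sparse estimate violate this. Let $q_j=\sum_{S\ni j}w_S$ be the inclusion probability of covariate $j$. The *thresholded aggregate* at level $s$ keeps the covariates with $q_j>s$. It either retains their aggregate coefficients or refits them by least squares. Refitting at $s=1/2$ corresponds to the median probability model of Barbieri and Berger (2004).

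**Proposition 2.** *Use the plain sparsity prior with $\tau=4$ and $X=I_M$. For every $s\in(0,1)$ there are $\theta\in(1,2)$, $\delta>0$ and $M_0$ with the following property. If $M\ge M_0$ and $\mu=\sigma\theta(1,\dots,1)$, then the single draw $\hat f_1$ and both versions of the thresholded aggregate have risk at least*

$$
\|\mu\|^2+\delta\sigma^2M .
$$

For this prior and temperature, the least number of draws that preserves (1) is therefore exactly two.

### 4.2 Grouped Sparsity

**Proposition 3.** *Use the grouped prior, with all groups of size at most $d$. Suppose that $2\le T\le\infty$ and $\kappa\le1/(2\sqrt d)$. Then (5) holds for every $X$ and $\mu$. In particular, it holds for $\tau=4$ and $T\ge2\sqrt d$.*

**Proposition 4.** *Let $d\ge50$, let $m\ge d$ be even, and let $J\ge1$. Use the grouped prior with $mJ$ disjoint groups of size $d$. There is a design with unit columns and rank at most $md$, and a mean $\mu$ in its column span, such that*

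$$
\mathcal R_T\ge\|\mu\|^2+\sigma^2m\left(\frac{\kappa\sqrt d}{10}-104\right)
$$

*for all $2\le\tau\le8$ and $1\le T\le\infty$ with $\kappa\ge0$.*

Since $m$ can be arbitrarily large, (1) fails for every choice of $C$ once $\kappa>1040/\sqrt d$.

Percival's analysis of groups uses an assumption that holds when $d\le\log(1+e|\mathcal G|/\operatorname{rank}X)$. Taking $J\ge de^d$ meets this condition, so the failure occurs within the scope of his theory. The proof also applies when the prior is truncated at the rank, with or without mass $1/2$ on the full model.

### 4.3 Supports, Markov Chains and Truncation

When the target is structured and sparse, the sampled estimate has a small support.

**Proposition 5.** *Use either prior with $\tau=4$ and $T<\infty$. If $\mu=P_B\mu$ for some $B\in\mathcal F$, then*

$$
\mathbb E|\operatorname{supp}\hat\beta_T|\le7T\big(c(B)+|B|+1\big).
$$

The bounds also carry over to a Markov chain that has reached equilibrium.

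**Proposition 6.** *Let $\tau=4$. Given $y$, run a reversible chain with stationary law $w$, started from $w$, and average the fits of $N$ consecutive states.*

*(a) If the spectral gap is $\gamma(y)>0$ and $N=N(y)\ge2T/\gamma(y)$, then the risk is at most $\mathcal R_T$.*

*(b) In the example of Proposition 4 with $J=1$, use the Metropolis chain that proposes to add or remove one uniformly chosen group. For every fixed $N$, the risk is at least*

$$
\|\mu\|^2+\sigma^2m\left(\frac{\sqrt d}{10+40N/m}-104\right).
$$

This chain thus needs order $|\mathcal G|\sqrt d$ steps on that design, even with a perfect start.

Truncating the prior at the rank can destroy closure under unions. When it does, no finite number of draws need suffice.

**Proposition 7.** *Let $\tau=4$ and $X=[e_1,e_1,e_2,e_2]\in\mathbb R^{2\times4}$, with groups $g_1=\{1,2\}$ and $g_2=\{3,4\}$. Restrict the grouped prior to patterns of size at most $\operatorname{rank}X=2$. Then, for every finite $T$,*

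$$
\sup_\mu\big\{\mathcal R_T-\|\mu-P_{g_1}\mu\|^2\big\}=\infty .
$$

### 4.4 Discussion of the Results

For the grouped prior, with $2\le\tau\le8$ and $T\ge2$, Propositions 3 and 4 place the worst-case boundary for (1) at $\kappa$ of order $d^{-1/2}$. We have not optimized the constants. Three cases are of particular interest.

- **The usual temperature.** At $\tau=4$, the number of draws needed is of order $\sqrt d$. The sufficient number $2\sqrt d$ does not depend on $n$, $M$, the number of groups or the signal.
- **Higher temperatures.** For fixed $\tau\in(4,8]$, a fixed $T$ works for all group sizes exactly when $T\ge\tau/(\tau-4)$. Sufficiency is the case $\kappa\le0$ of the Leung–Barron argument. Proposition 4 supplies necessity.
- **The exact aggregate.** For $T=\infty$, the temperature can be lowered from $4\sigma^2$ by an amount of order $\sigma^2/\sqrt d$, and this order is best possible for large groups. For subadditive penalized priors, Proposition 1 allows the temperature $8\sigma^2/3$.

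Little is lost in the remainder by using two draws. Write $x=|B|+\rho(B)$. Percival's structured remainder for the exact aggregate is $\sigma^2\{9x\log(1+eM/x)+8\log2\}$. At $\tau=4$, the remainder in (5) is at most $\sigma^2\{6x\log(2eM/x)+8x+4\log3\}$, which is smaller whenever $1\le x\le M/22$. His bound also has a term in the rank of $X$. That term comes from the extra mass on the full model and has no counterpart here.

## 5 Conclusion

For subadditive priors, the sharp oracle inequality survives when the aggregate is replaced by a small sample of its models. At the usual temperature, two draws suffice for structural penalties, and groups of size $d$ require order $\sqrt d$ draws in the worst case. Thresholding a long run at a fixed level does not keep the guarantee.

Several questions remain. Our bounds are in expectation, and they do not address the time needed to produce a draw. The design in Proposition 4 is highly collinear, so well-conditioned designs may need fewer draws. The constant in front of $\sqrt d$ is also unknown.

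## Appendix A: General Framework and Upper Bounds

By rescaling, we take $\sigma=1$ in both appendices. For a quantity $H_S$ that may depend on $y$, write $\langle H_S\rangle=\mathbb E\sum_Sw_SH_S$. Put

$$
r_S=\operatorname{tr}P_S\le|S|,\qquad V=\big\langle\|P_Sy-\hat f_\infty\|^2\big\rangle .
$$

### A.1 Three Lemmas

The first lemma is the risk identity of Leung and Barron (2006), with the sampling variance added.

**Lemma 1.** *For any family and any cost,*

$$
V=\frac\tau2\big\langle\xi^\top P_Sy-r_S\big\rangle,\qquad
\mathcal R_T=\|\mu\|^2-\big\langle\|P_Sy\|^2-2r_S\big\rangle+\kappa V.
$$

*Proof.* Differentiating (2) gives $\nabla w_S=(2/\tau)w_S(P_Sy-\hat f_\infty)$. Hence

$$
\operatorname{div}\hat f_\infty=\sum_Sw_Sr_S+\frac2\tau\sum_Sw_S\|P_Sy-\hat f_\infty\|^2 .
$$

All derivatives grow at most polynomially, so Gaussian integration by parts gives $\mathbb E\,\xi^\top\hat f_\infty=\langle r_S\rangle+2V/\tau$. This is the first identity. Next,

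$$
\mathcal R_\infty-\|\mu\|^2=\mathbb E\big[\|\hat f_\infty\|^2-2y^\top\hat f_\infty+2\xi^\top\hat f_\infty\big].
$$

Substitute $\mathbb E\|\hat f_\infty\|^2=\langle\|P_Sy\|^2\rangle-V$ and $\mathbb E\,y^\top\hat f_\infty=\langle\|P_Sy\|^2\rangle$. The second identity follows from $\mathcal R_T=\mathcal R_\infty+V/T$. ∎

The second lemma is a Gaussian change of variables. Bellec (2018) uses related exponential bounds for differences of affine estimators.

**Lemma 2.** *Let $D$ be a symmetric matrix with eigenvalues in $[-1,1]$, and let $0\le\lambda\le1/2$. Then*

$$
\mathbb E\exp\Big(\lambda(\xi^\top Dy-\operatorname{tr}D)-\tfrac12\lambda^2\|Dy\|^2-\lambda^2\operatorname{tr}D^2\Big)\le1 .
$$

*Proof.* Substitute $\xi'=\xi-\lambda D(\mu+\xi)$ in the integral of the standard Gaussian density. This gives

$$
\mathbb E\exp\big(\lambda\xi^\top Dy-\tfrac12\lambda^2\|Dy\|^2\big)=\det(I-\lambda D)^{-1}.
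$$

Now apply $-\log(1-x)\le x+x^2$, valid for $|x|\le1/2$, to the eigenvalues of $\lambda D$. ∎

The third lemma is the only place where unions and subadditivity constrain the weights. It says that adding a cheap pattern to a sampled pattern cannot improve the fit by much.

**Lemma 3.** *Under Assumption 1, fix $B\in\mathcal F$. Put $p=\tau c(B)+2|B|$ and $a_S=\|(P_{S\cup B}-P_S)y\|$. Then*

$$
\langle a_S^2\rangle\le p+\tau|B|\log2 .
$$

*Proof.* We have $a_S^2=\|P_{S\cup B}y\|^2-\|P_Sy\|^2$. By (2) and subadditivity, $w_{S\cup B}\ge w_S\exp((a_S^2-p)/\tau)$. The map $S\mapsto S\cup B$ is at most $2^{|B|}$-to-one. Therefore $\sum_Sw_Se^{a_S^2/\tau}\le2^{|B|}e^{p/\tau}$, and Jensen's inequality finishes the proof. ∎

### A.2 The General Bound

**Proposition 8.** *Suppose that Assumption 1 holds, $2\le T\le\infty$ and $\kappa\le1/2$. Put $\kappa_+=\max(\kappa,0)$ and*

$$
\Lambda=\sum_{S\in\mathcal F}\exp\Big(-c(S)+\tfrac{10}9\kappa_+^2|S|\Big).
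$$

*Then, for every $X$, $\mu$ and $B\in\mathcal F$,*

$$
\mathcal R_T\le\|\mu-P_B\mu\|^2+\tau\Big(\tfrac32c(B)+2|B|+\log\Lambda\Big).
$$

*Proof.* Take $p$ and $a_S$ from Lemma 3. Define the gain of $S$ over $B$ and its mean by

$$
\gamma_S=\|P_Sy\|^2-\|P_By\|^2-2|S|,\qquad\Gamma=\langle\gamma_S\rangle .
$$

Since $\mathbb E\|P_By\|^2\ge\|P_B\mu\|^2$ and $r_S\le|S|$, Lemma 1 gives

$$
\mathcal R_T\le\|\mu-P_B\mu\|^2+\kappa_+V-\Gamma.\tag{6}
$$

We now bound $\kappa_+V$ by $\Gamma$ plus the stated remainder.

*Step 1: distance to the comparison fit.* Let $D_S=P_S-P_B$ and $b_S=\|(P_{S\cup B}-P_B)y\|$. Then

$$
\|D_Sy\|^2\le(a_S+b_S)^2\le3a_S^2+\tfrac32b_S^2,\qquad b_S^2=a_S^2+\gamma_S+2|S|.
$$

Consequently,

$$
\big\langle\|D_Sy\|^2\big\rangle\le\tfrac92\langle a_S^2\rangle+\tfrac32\Gamma+3\langle|S|\rangle.\tag{7}
$$

*Step 2: change of measure.* This step follows the PAC-Bayesian pattern (Catoni 2004). Put $\zeta_S=\xi^\top D_Sy-\operatorname{tr}D_S$. The variable $\xi^\top P_By-r_B$ is centered, so Lemma 1 gives $\langle\zeta_S\rangle=2V/\tau$. Set $\lambda=2\kappa_+/3$ and

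$$
H_S=\lambda\zeta_S-\tfrac12\lambda^2\|D_Sy\|^2-\lambda^2(|S|+|B|).
$$

The eigenvalues of $D_S$ lie in $[-1,1]$, and $\operatorname{tr}D_S^2\le|S|+|B|$. By Lemma 2, $\mathbb Ee^{H_S}\le1$ for each fixed $S$. Moreover,

$$
w_S\le\frac{w_S}{w_B}=\exp\Big(\frac{\gamma_S+p}\tau-c(S)\Big).\tag{8}
$$

Since $\frac52\lambda^2=\frac{10}9\kappa_+^2$, it follows that

$$
\Big\langle\exp\Big(H_S+\tfrac52\lambda^2|S|-\frac{\gamma_S+p}\tau\Big)\Big\rangle\le\Lambda .
$$

Apply Jensen's inequality and then (7). The terms in $\langle|S|\rangle$ cancel, leaving

$$
\frac{2\lambda V}\tau\le\lambda^2\Big(\tfrac94\langle a_S^2\rangle+\tfrac34\Gamma+|B|\Big)+\frac{\Gamma+p}\tau+\log\Lambda .
$$

Multiply by $\tau$, write $u=\tau\kappa_+^2$, and apply Lemma 3:

$$
\tfrac43\kappa_+V\le\Big(1+\frac u3\Big)\Gamma+(1+u)p+u\Big(\tau\log2+\tfrac49\Big)|B|+\tau\log\Lambda.\tag{9}
$$

*Step 3: constants.* If $\kappa>0$, then $T\ge2$ and (3) give $\tau\le8/(1+2\kappa)$. Thus $u\le8\kappa^2/(1+2\kappa)\le1$. If $\kappa\le0$, then $u=0$. Divide (9) by $1+u/3$, which lies in $[1,4/3]$. Since $V\ge0$ and $\Lambda\ge1$, we obtain

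$$
\kappa_+V-\Gamma\le\tfrac32p+\tfrac34\Big(\tau\log2+\tfrac49\Big)|B|+\tau\log\Lambda .
$$

The total coefficient of $|B|$ is $\frac{10}3+\frac34\tau\log2$. This is at most $2\tau$, because $\kappa\le1/2$ forces $\tau\ge8/3$. Combining with (6) completes the proof. ∎

### A.3 The Specific Priors

*Proof of Propositions 1 and 3.* For the penalized prior, put $d=1$ and sort the patterns by $k=|S|$. Here $c(S)\ge\phi_M(k)$. For the grouped prior, sort them by $k=g(S)$. At most $\binom{|\mathcal G|}k$ patterns have a given value of $k$.

In both cases $|S|\le dk$. By (4), the patterns at level $k$ contribute at most $2^{-k}$ to $\sum_Se^{-c(S)}$. Since $\kappa_+^2d\le1/4$,

$$
\Lambda\le\sum_{k\ge0}\big(e^{5/18}/2\big)^k<3 .
$$

Now apply Proposition 8. ∎

The same count shows that $\sum_Se^{-c(S)}\le2$ for both priors.

*Proof of Proposition 5.* Since $\mu=P_B\mu$,

$$
\|P_Sy\|^2-\|P_By\|^2\le\|(P_{S\cup B}-P_B)\xi\|^2 .
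$$

The right side is chi-squared with at most $|S|$ degrees of freedom. Taking expectations in (8) with $\tau=4$ gives

$$
\mathbb Ew_S\le e^{c(B)+|B|/2-c(S)}(2/e)^{|S|/2}.
$$

Hence $\langle(e/2)^{|S|/2}\rangle\le2e^{c(B)+|B|/2}$. As $\frac12\log(e/2)>\frac17$, Jensen's inequality gives $\langle|S|\rangle\le7(c(B)+|B|+1)$. The support of $\hat\beta_T$ lies in $S_1\cup\dots\cup S_T$. ∎

## Appendix B: Constructions

### B.1 Proof of Proposition 2

We place the signal just above the level at which the weights begin to select a positive fraction of the covariates. Let $\eta\in(0,1]$ be a small constant, chosen below, and set $\theta^2=\log(2e)+2\eta$. Then $1<\theta<2$. Limits are taken as $M\to\infty$ with $\eta$ fixed.

Put $L_j=\exp(y_j^2/4-1/2)$ and $\pi_k=(k/(2eM))^k$, with $\pi_0=1$. The weights are

$$
w_S=\frac{\pi_{|S|}}Z\prod_{j\in S}L_j,\qquad Z=\sum_{k=0}^MZ_k,\qquad Z_k=\pi_k\sum_{|S|=k}\prod_{j\in S}L_j .
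$$

Note that $Z\ge1$. The $L_j$ are independent, with $\mathbb EL_j=2e^\eta$. Because $7/16<1/2$, there is a numerical constant $C_0$ such that $\mathbb E[(1+y_j^2)L_j^{7/4}]\le C_0$ for all $\theta\in(1,2)$. The bound $\binom Mk\le(eM/k)^ke^{-k(k-1)/(2M)}$ gives

$$
\mathbb EZ_k\le\exp\Big(\eta k-\frac{k(k-1)}{2M}\Big).\tag{10}
$$

*Step 1: a draw contains many covariates.* Let $\alpha=(\eta/C_0)^{4/3}$. We have $\pi_k=\sup_{t>0}t^ke^{-2tM}\ge\alpha^ke^{-2\alpha M}$, and so

$$
Z\ge e^{-2\alpha M}\prod_j(1+\alpha L_j).
$$

Using $\log(1+x)\ge x-x^{7/4}$ for $x\ge0$, we get

$$
\mathbb E\log Z\ge M\big(2\alpha\eta-C_0\alpha^{7/4}\big)=\alpha\eta M .
$$

Let $K=\sum_Sw_S|S|$. Jensen's inequality gives $\log Z-\eta K\le\log\sum_ke^{-\eta k}Z_k$. By (10), the right side has expectation at most $\log(M+1)$. Therefore, for large $M$,

$$
\mathbb EK\ge\alpha M/2.\tag{11}
$$

*Step 2: inclusion probabilities are small.* Let $\Omega$ be the event that $M\sum_{k\ge3\eta M+1}Z_k\le1$. By (10) and Markov's inequality, $\mathbb P(\Omega^c)\le M^2e^{-\eta^2M}$. On $\Omega$ we have $K+1\le3\eta M+3\le4\eta M$ for large $M$. Since $\pi_{k+1}/\pi_k\le(k+1)/(2M)$,

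$$
q_j=L_j\sum_{S\not\ni j}w_S\frac{\pi_{|S|+1}}{\pi_{|S|}}\le L_j\frac{K+1}{2M}\le2\eta L_j\quad\text{on }\Omega.\tag{12}
$$

Now fix $\eta$ so small that two conditions hold. First, $C_0(2\eta)^{7/4}\le\alpha/2$, which is possible because $7/4>4/3$. Second, $L_j>s/(2\eta)$ implies $s|y_j|\ge5$.

*Step 3: one draw.* The coordinates of $\hat f_\infty$ are $q_jy_j$, and $q_j^2\le q_j^{7/4}$. By (12),

$$
\mathbb E\|\hat f_\infty\|^2\le C_0(2\eta)^{7/4}M+\mathbb E\big[\|y\|^2\mathbf 1_{\Omega^c}\big]\le\alpha M/2+o(1).
$$

Apply Lemma 1 with $\kappa=1$ and $V=\langle\|P_Sy\|^2\rangle-\mathbb E\|\hat f_\infty\|^2$. Together with (11), this gives

$$
\mathcal R_1-\|\mu\|^2=2\,\mathbb EK-\mathbb E\|\hat f_\infty\|^2\ge\alpha M/2-o(1).
$$

*Step 4: thresholding.* A retained coordinate is estimated by $t_jy_j$, where $t_j$ is $q_j$ or $1$. In either case $t_j>s$. Compared with the estimate zero, this changes the loss by $t_j^2y_j^2-2\theta t_jy_j$, which is always at least $-4$. On $\Omega$, (12) forces $t_j|y_j|\ge5$, so the change is at least $5$. The risk therefore exceeds $\|\mu\|^2$ by at least

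$$
5\sum_j\mathbb P(q_j>s)-9M\,\mathbb P(\Omega^c).
$$

It remains to bound $\mathbb P(q_j>s)$ from below. Write $q_j/(1-q_j)=h_jL_j$, where $h_j$ is the mean of $\pi_{|S|+1}/\pi_{|S|}$ under $w$ conditioned on $j\notin S$. Then $h_j\le1/2$, and $h_j$ is independent of $y_j$. By symmetry and (11),

$$
\alpha/2\le\mathbb Eq_j\le\mathbb Eh_j\,\mathbb EL_j\le6\,\mathbb Eh_j .
$$

It follows that $\mathbb P(h_j\ge\alpha/24)\ge\alpha/12$. Hence

$$
\mathbb P(q_j>s)\ge\frac\alpha{12}\,\mathbb P\Big(L_j>\frac{24s}{\alpha(1-s)}\Big),
$$

which is positive and does not depend on $M$. ∎

### B.2 Proof of Proposition 4

In our design there are $m$ classes of groups. Any $m/2$ classes together fit the signal, and fewer fit almost none of it. The weights then favor the half that best fits the noise. The uncertainty about which classes make this cut produces a variance of order $m\sqrt d$. We tune the signal so that the gain over the empty model is only of order $m$.

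*The design.* Put $q=d-1$ and $r=m/2$. Split $\mathbb R^n$ into orthogonal subspaces $E_1,\dots,E_m,W$, with $\dim E_j=q$ and $W=\mathbb R^r$. Let $\xi_j$ and $\xi_W$ be the components of the noise. The variables $\chi_j=\|\xi_j\|^2$ are independent and chi-squared with $q$ degrees of freedom. Let $Y$ be the sum of the $r$ largest of them. With $v_0$ the first coordinate vector of $W$, set

$$
\mu=av_0,\qquad a^2=2dr-\mathbb EY+50m,\qquad a>0.
$$

Since $qr\le\mathbb EY\le qm$ and $m\ge d\ge50$, we have $0<a^2\le2m^2$.

For $\varepsilon>0$ and $1\le j\le m$, let $v_j\in W$ be the unit vector proportional to $(\varepsilon,j,j^2,\dots,j^{r-1})$. For $I\subseteq\{1,\dots,m\}$, let $\Pi_I$ project onto the span of $\{v_j:j\in I\}$. By the Vandermonde determinant, any $r$ of these vectors span $W$. At $\varepsilon=0$, any $r-1$ of them are linearly independent and orthogonal to $v_0$. By continuity we can fix $\varepsilon>0$ so that $\|\Pi_I\mu\|\le1$ whenever $|I|<r$.

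Class $j$ consists of $J$ groups. The columns of each are an orthonormal basis of $E_j$ together with $v_j$. The design has rank $n=mq+r\le md$, and $\mu$ lies in its column span.

*Step 1: weights on classes.* The fit of a pattern depends only on the set $I$ of classes it uses. Denote its projection by $P_I$, and put

$$
\ell_I=\|P_Iy\|^2-2d|I|=\sum_{j\in I}(\chi_j-2d)+\|\Pi_I(\mu+\xi_W)\|^2 .
$$

The total weight $w_I$ of these patterns is proportional to $\nu_Ie^{\ell_I/\tau}$, where $\nu_I$ is the sum of $\exp(-c(S)-2(|S|-d|I|)/\tau)$ over them. We use only two facts about the prior:

$$
\sum_I\nu_I\le4,\qquad\nu_I\ge J^r\Big(\frac r{2emJ}\Big)^r=(4e)^{-r}\quad\text{when }|I|=r.
$$

The second comes from patterns with one group per class. These have size $rd\le n$, so both facts survive truncation at the rank. Giving half of the prior mass to the full model at most doubles the total $\sum_Se^{-c(S)}\le2$, so both facts survive this change too.

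Let $I^*$ index the $r$ largest $\chi_j$. Then $\mathbb E\ell_{I^*}=50m+r$, and

$$
\sum_Iw_Ie^{-\ell_I/\tau}\le4(4e)^re^{-\ell_{I^*}/\tau}\le e^{2m-\ell_{I^*}/\tau}.
$$

Apply Jensen's inequality for fixed $y$, and then take expectations. As $\tau\le8$,

$$
\langle\ell_I\rangle\ge\mathbb E\ell_{I^*}-2\tau m\ge34m.\tag{13}
$$

*Step 2: the signal is often fitted, and the gain is small.* Define

$$
\Xi=\sum_j(\chi_j-2d)_++|Y-\mathbb EY|+2a|v_0^\top\xi_W|+2\|\xi_W\|^2+2 .
$$

The inequality $(x-t)_+\le x^2/(4t)$, applied with $x=\chi_j-q$ and $t=d+1$, gives $\mathbb E(\chi_j-2d)_+\le1/2$. The variable $Y$ is $1$-Lipschitz in each $\chi_j$, so the Efron–Stein inequality gives $\operatorname{Var}Y\le2qm\le2m^2$. Thus

$$
\mathbb E\Xi\le m/2+\sqrt2\,m+2\sqrt2\,m+m+2\le7m .
$$

If $|I|\ge r$, then $\Pi_I$ is the identity on $W$, and

$$
\sum_{j\in I}(\chi_j-2d)\le Y-2dr+\sum_j(\chi_j-2d)_+ .
$$

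If $|I|<r$, then $\|\Pi_I(\mu+\xi_W)\|^2\le2+2\|\xi_W\|^2$. In both cases,

$$
\ell_I\le50m\,\mathbf 1\{|I|\ge r\}+\Xi .
$$

Together with (13), this yields

$$
\big\langle\mathbf 1\{|I|\ge r\}\big\rangle\ge\tfrac12,\qquad\langle\ell_I\rangle\le57m.\tag{14}
$$

The rank of $P_I$ is $q|I|+\min(|I|,r)$, which is at least $d|I|-r$. Lemma 1 and (14) now give

$$
\mathcal R_T\ge\|\mu\|^2-58m+\kappa V.\tag{15}
$$

*Step 3: the selected classes have large noise.* Put $U_I=\sum_{j\in I}(\chi_j-q)$ and $\Delta=\mathbb EY-qr$. Split the classes into $r$ pairs and take the larger $\chi_j$ from each pair. This shows that $\Delta\ge(r/2)\,\mathbb E|\chi_1-\chi_2|$.

The second moment of $\chi_1-\chi_2$ is $4q$, and its fourth moment is $48q^2+96q\le64q^2$. By Hölder's inequality, $\mathbb E|\chi_1-\chi_2|\ge(4q)^{3/2}/(8q)=\sqrt q$. Therefore $\Delta\ge m\sqrt q/4\ge m\sqrt d/5$.

We have

$$
U_I=\ell_I-\|\Pi_I(\mu+\xi_W)\|^2+(d+1)|I|,\qquad a^2=(d+1)r-\Delta+50m .
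$$

The same two cases as in Step 2 give

$$
U_I\ge\ell_I+(\Delta-50m)\mathbf 1\{|I|\ge r\}-\Xi .
$$

By (13) and (14),

$$
\langle U_I\rangle\ge34m+\frac\Delta2-50m-7m\ge m\Big(\frac{\sqrt d}{10}-23\Big).\tag{16}
$$

*Step 4: the variance.* Let $p_j=\sum_{I\ni j}w_I$. The component of a sampled fit in $E_j$ is $\mathbf 1\{j\in I\}\xi_j$. Hence

$$
V\ge V_0:=\sum_j\mathbb E\big[p_j(1-p_j)\chi_j\big].
$$

The gradient of $p_j$ with respect to $\xi_j$ is $(2/\tau)p_j(1-p_j)\xi_j$. Gaussian integration by parts in $E_j$ gives

$$
\mathbb E\big[p_j(\chi_j-q)\big]=\frac2\tau\,\mathbb E\big[p_j(1-p_j)\chi_j\big].
$$

Summing over $j$ and using (16),

$$
V_0=\frac\tau2\langle U_I\rangle\ge\frac{\tau m}2\Big(\frac{\sqrt d}{10}-23\Big).\tag{17}
$$

Insert this in (15). Since $\tau\ge2$ and $0\le\kappa\tau\le4$, we obtain

$$
\mathcal R_T-\|\mu\|^2\ge m\big(\kappa\sqrt d/10-46-58\big).\qquad∎
$$

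### B.3 Proof of Proposition 6

Given $y$, the average has mean $\hat f_\infty$. Its risk is therefore $\mathcal R_\infty$ plus its expected conditional variance.

Let $F$ be a nonconstant real function of the state. By reversibility, its autocorrelation at lag $k$ is $\int x^k\,\omega(dx)$, where $\omega$ is a probability measure on the eigenvalues of the chain acting on centered functions. The average $\bar F$ over $N$ states satisfies

$$
\operatorname{Var}\bar F=\operatorname{Var}F\int\psi_N\,d\omega,\qquad\psi_N(x)=N^{-2}\sum_{s,t=1}^Nx^{|s-t|}\ge0 .
$$

(a) For $0\le x<1$, summing a geometric series gives $N\psi_N(x)\le2/(1-x)$. For $-1\le x<0$, the series $N\psi_N(x)=1+2\sum_{k=1}^{N-1}(1-k/N)x^k$ alternates and is at most $1$, so the same bound holds. Thus $\operatorname{Var}\bar F\le2\operatorname{Var}F/(N\gamma)\le\operatorname{Var}F/T$. Apply this to each coordinate of the fit.

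(b) We first show that $\psi_N(x)\ge1/(1+N(1-x))$ on $[0,1]$. This is clear for $N=1$. For $N\ge2$, let $\Sigma=(x^{|s-t|})_{s,t}$ and $z=(1,1-x,\dots,1-x,1)^\top$. Then $\Sigma z=(1+x)\mathbf 1$. The Cauchy–Schwarz inequality $(\mathbf 1^\top\Sigma z)^2\le(\mathbf 1^\top\Sigma\mathbf 1)(z^\top\Sigma z)$ gives

$$
\psi_N(x)\ge\frac{1+x}{(1+x)+(N-1)(1-x)}\ge\frac1{1+N(1-x)} .
$$

Now take $F=\mathbf 1\{j\in I\}$. Group $j$ is proposed with probability $1/m$. By stationarity, the probability of a step from $F=1$ to $F=0$ is at most $\min(p_j,1-p_j)/m\le2p_j(1-p_j)/m$. Hence $\int(1-x)\,\omega(dx)\le2/m$, and $\omega$ gives mass at least $1/2$ to $[1-4/m,1]$. It follows that

$$
\operatorname{Var}\bar F\ge\frac{p_j(1-p_j)}{2+8N/m}.
$$

Multiplying by $\chi_j$ and summing shows that the expected conditional variance of the averaged fit is at least $V_0/(2+8N/m)$. At $\tau=4$, inequality (15) gives $\mathcal R_\infty\ge\|\mu\|^2-58m$. Combining these bounds with (17) proves the claim. ∎

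### B.4 Proof of Proposition 7

This is a variant of the two-model examples used against selectors; see Bellec (2018, Section 3). The available patterns are $\emptyset$, $g_1$ and $g_2$. Let $s=2\sqrt T$, $\mu=(a,a-s)$ and $G=\xi_2-\xi_1\sim N(0,2)$.

As $a\to\infty$, almost surely $w_\emptyset\to0$ and $w_{g_2}\to\mathbf 1\{G>s\}$. The first identity of Lemma 1 and dominated convergence give

$$
V/a\to2\,\mathbb E\big[G\,\mathbf 1\{G>s\}\big]\ge2s\,\mathbb P(G>s).
$$

On the other hand,

$$
\big\langle\|P_Sy\|^2-y_1^2\big\rangle\le\mathbb E(y_2^2-y_1^2)_+=2a\,\mathbb E(G-s)_++O(1).
$$

The Gaussian mean excess bound gives $\mathbb E(G-s)_+\le(2/s)\,\mathbb P(G>s)$. The second identity of Lemma 1, with $\kappa=1/T$, now yields

$$
\liminf_{a\to\infty}\frac{\mathcal R_T-\|\mu-P_{g_1}\mu\|^2}a\ge2\,\mathbb P(G>s)\Big(\frac sT-\frac2s\Big)>0 .\qquad∎
$$
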